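# Survey Propagation counts the clusters of random K-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braunstein and Zecchina showed that Survey Propagation (SP) is Belief Propagation for a model with a third "joker" value, and that the Bethe entropy of this model is the SP complexity. Both sides of these identities are approximations. We prove that they are exact for random $K$-SAT with large $K$, at every density between $(1+\varepsilon)2^K\ln K/K$ and the satisfiability threshold. The number of connected components of the solution space is $e^{N\Sigma+o(N)}$, where $\Sigma$ is the SP complexity, and the SP marginals are the true marginals of a uniformly chosen component. Components, their whitenings and linearly separated clusters are equally numerous, up to factors that are bounded in probability.

## I. Introduction

The cavity theory of random $K$-SAT predicts that the solutions of a sufficiently constrained formula fall into exponentially many clusters. SP [1] is meant to count these clusters and to find how often each variable is frozen in them. Braunstein and Zecchina [2] gave the equations a combinatorial meaning. They introduced a "local equilibrium" problem over $\{-1,*,1\}^N$, whose solutions are now called covers, and proved two identities: its Belief Propagation (BP) marginals are the SP marginals, and its Bethe entropy is the SP complexity. Maneva, Mossel and Wainwright [3] obtained the first identity for a family of such models. Whether either quantity describes the actual clusters was left as a conjecture. The numerical evidence is discussed in [3,4].

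Much has been proved since. Clusters and frozen variables exist for large $K$ [5,6], and their onset has been located precisely [7]. The satisfiability threshold $\alpha_s$ is the zero of the complexity. Ding, Sly and Sun [8] proved this for large $K$, following [9], and Achlioptas and Vorobyev [10] proved it for all $K\ge3$.

These results do not give the number of clusters. The second moment arguments of [8,9] count selected covers near $\alpha_s$, which bounds this number from below only. The formula for the number of connected components appears in [8, §1.6] as a conjecture, and [10] uses no correspondence between messages and clusters. He, Li and Yang [11] determine the number of solutions below condensation. They also give estimates, asymptotic in $K$, for the number of clusters of a given size near $\alpha_s$. For regular NAE-SAT, the number of solutions is known beyond condensation [12].

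We prove the following statements for large $K$ and $(1+\varepsilon)2^K\ln K/K\le\alpha<\alpha_s$.

- ***(I)** The SP marginals, which are the BP marginals of [2], are the true marginals of the whitening of a uniformly random cluster.*
- ***(II)** The Bethe entropy of [2] is the logarithm of the true number of clusters, up to $o(N)$.*
- ***(III)** Whitening merges clusters only by a bounded factor, and it misses only boundedly many frozen variables of a typical cluster.*

The lower end of the range is the one natural for SP. At densities below $(1-\varepsilon)2^K\ln K/K$ the iteration converges to the trivial fixed point (Section V).

The proof compares the uniform measure on clusters with SP by removing one variable and restoring its clauses one at a time. Several ingredients come from earlier work.

- Telescoping of this kind is the basis of correlation decay [13], and $L^2$ cavity inductions for $K$-SAT go back to Talagrand [14].
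- For the uniform measure on *solutions*, [11] combines a cavity recursion with a bound on atypical overlaps. A related one-step comparison appears in [7].
- Our first moment estimates follow [5,6,15].
- Lemma 3 adapts the replacement of short clauses by long ones used in [16].
- The entropy is obtained by the scheme of Aizenman, Sims and Starr [17].

The new steps are a contraction for the measure on clusters (Proposition 7), and a weighted recursion showing that the unfrozen part of a cluster hides few further components (Lemma 4).

## II. Survey Propagation, whitening and K-SAT

The formula $F_N$ has a Poisson number of independent clauses, with mean $\alpha N$. Each clause has $K$ distinct uniform variables and fair signs. We use only two facts about the threshold. The formula is satisfiable with high probability (w.h.p.) if $\alpha<\alpha_s$, and $2^K\ln2-K\le\alpha_s\le2^K\ln2$ for large $K$ [18].

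A *cluster* is a connected component of the solution set under single flips, and $\mathcal N$ is the number of clusters. A variable is *frozen* in a cluster if it is constant there.

In a partial assignment $x\in\{-1,*,1\}^N$, the literals of a joker $*$ are neither true nor false. We call $x$ *self-supported* if every non-joker has a clause in which its literal is true and all other literals are false. The *whitening* $w(\sigma)$ of a solution $\sigma$ is the largest self-supported partial assignment that $\sigma$ extends. It is a cover and depends only on the cluster of $\sigma$ [2,19]. Its non-jokers are frozen. Covers of the form $w(\sigma)$ are called *true*.

For $H,H'\ge0$ put
$$\Phi(H,H')=\frac{e^{H'}-1}{e^H+e^{H'}-1},\qquad \Psi(H,H')=\frac1{e^H+e^{H'}-1},\qquad W(H,H')=e^{-H}+e^{-H'}-e^{-H-H'}.$$
SP starts from $p^0_{i\to a}=1/2$ and iterates
$$u^t_{a\to i}=-\ln\Big(1-\prod_{j\in a\setminus i}p^t_{j\to a}\Big),\qquad p^{t+1}_{i\to a}=\Phi(H,H').$$
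Here $H$ is the sum of $u^t_{a'\to i}$ over the clauses $a'\ne a$ in which $i$ has the same sign as in $a$. The field $H'$ is the sum over the clauses in which it has the opposite sign.

Let $H_i^\pm$ be the sum of $u^t_{a\to i}$ over all clauses containing the literal $\pm i$. The SP marginals are $P_i^0(\pm1)=1/2$ and
$$P_i^{t+1}(\mp1)=\Phi(H_i^\pm,H_i^\mp),\qquad P_i^{t+1}(*)=\Psi(H_i^+,H_i^-).$$
The Bethe entropy of [2], evaluated on the messages at time $t$, is
$$S_t=\sum_i\ln W(H_i^+,H_i^-)-(K-1)\sum_a\ln\Big(1-\prod_{i\in a}p^t_{i\to a}\Big).$$

Put $d=K\alpha/2$. Given a law $\pi$ on $[0,1)$, let $H^+,H^-$ be independent sums of $\mathrm{Pois}(d)$ terms $-\ln(1-p_1\cdots p_{K-1})$, all $p_j$ being independent with law $\pi$. Define
$$\Sigma(\pi)=\mathbb E\ln W(H^+,H^-)-\alpha(K-1)\,\mathbb E\ln(1-p_1\cdots p_K).$$
Let $\pi_0$ be the point mass at $1/2$. Let $\pi_{t+1}$ be the law of $\Phi(H^+,H^-)$ when $\pi=\pi_t$.

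**Theorem.** *Let $0<\varepsilon<1$, $K\ge K_0(\varepsilon)$ and $(1+\varepsilon)2^K\ln K/K\le\alpha<\alpha_s$. Put $\delta=K^{-1-\varepsilon/2}$. Then $\pi_t$ converges weakly to a law $\pi$, and $\Sigma(\pi_t)\to\Sigma:=\Sigma(\pi)>0$. Moreover:*

***(I)*** *Let $P_i(x)$ be the fraction of clusters whose whitening has the value $x$ at $i$, defined arbitrarily if there is no solution. For every $t$,*
$$\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_i\sum_{x\in\{-1,*,1\}}|P_i(x)-P_i^t(x)|\le8K^3\,2^{-t}.$$

***(II)*** *In probability, $N^{-1}\ln\mathcal N\to\Sigma$, and $S_t/N\to\Sigma(\pi_t)$ for every $t$.*

***(III)*** *Let $\mathcal N_w$ be the number of true covers. Let $\mathcal N_\delta$ be the number of components of the solution set when steps of up to $\delta N$ flips are allowed. Then $\mathcal N/\mathcal N_w$ and $\mathcal N/\mathcal N_\delta$ are bounded in probability. So is the number of frozen variables of a uniformly random cluster that are jokers in its whitening.*

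From now on $\lambda=K\alpha/2^K$, so that
$$(1+\varepsilon)\ln K\le\lambda\le K,\qquad d=2^{K-1}\lambda,\qquad K\delta=K^{-\varepsilon/2}.$$
Inequalities are asserted for $K\ge K_0(\varepsilon)$ and then for $N$ large. The constant $C$ is absolute, while $C_K$ may depend on $K,\alpha,\varepsilon$. The symbol $o_P(1)$ denotes a term tending to zero in probability. We write $\mathrm{Av}_\ell$ for the average over all literals.

We use the standard local description of $F_N$. The neighbourhoods of finitely many given variables converge to independent Poisson trees, and averages of bounded local functions converge in probability.

## III. SP equations as exact equations over clusters

### A. Clustering and whitening

For $N-\sqrt N\le n\le N$, let $F_n$ consist of the clauses of $F_N$ on the first $n$ variables. Deleting a variable $v$ and its clauses from $F_n$ leaves a formula $F'$ distributed as $F_{n-1}$.

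Let $C^\pm$ consist of the clauses that contain the literal $\pm v$, with this literal removed. The two families are independent of each other and of $F'$. Each is a Poisson family of random $(K-1)$-clauses, with mean $d_n\le d$, where $d_n=d-o(1)$.

Write $A\wedge E$ for the members of a set $A$ that satisfy the clauses $E$. A set $\gamma$ of solutions of $F'$ extends to the set
$$\hat\gamma=(\gamma\wedge C^+)\times\{-1\}\ \cup\ (\gamma\wedge C^-)\times\{+1\}$$
of solutions of $F_n$.

The *core* $x(\gamma)$ of a nonempty set of solutions is the largest self-supported partial assignment that all its members extend. The core of a nonempty $\hat\gamma$ extends $x(\gamma)$.

In a formula on $n$ variables, a *block* is a component of the solution set under steps of at most $\delta n$ flips, whose core has at most $\delta n$ jokers. A block therefore consists of all solutions extending its core. Let $s(\gamma)\le\delta$ be its fraction of jokers, and let $X_\ell(\gamma)$ indicate that the literal $\ell$ is false in $x(\gamma)$.

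**Lemma 1.** *There are constants $b,c>0$, and events $\mathcal G_n$ depending on $F_n$ and of probability at least $1-e^{-\delta N}$, with the following properties.*

*(a) W.h.p. $F_N$ has at least $e^{(b+c)N}$ blocks.*

*(b) On $\mathcal G_n$, all but $e^{(b-\delta)N}$ solutions of $F_n$ lie in certain blocks, called cells. If clauses and at most one variable are added to $F_n$, the solutions extending the members of a cell form a block or the empty set.*

*(c) On $\mathcal G_n$, let $\gamma,\gamma'$ be independent uniform samples from any family of at least $e^{bN}$ blocks. Except with probability $e^{-cN}$,*
$$\big|\mathrm{Av}_\ell\,(X_\ell(\gamma)-\tfrac12)(X_\ell(\gamma')-\tfrac12)\big|\le6\cdot10^{-5}.$$

The proof is in Appendix A.

The *residual graph* of a block is the factor graph formed by the jokers and by the clauses with no true literal. By maximality of the core, each such clause has at least two jokers. The block is the product of the solution sets of the components of this graph.

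**Lemma 2.** *A formula whose factor graph is a forest has a connected or empty solution set. If a variable lies in a tree component of the residual graph of a block, then in every cluster of the block it is unfrozen and is a joker of the whitening.*

We shall test blocks against additional clauses. Let $M$ be a set of *marked* variables, and let $E$ be a family of clauses of any lengths on $M$. Both are independent of $F$. Blocks, cores and residual graphs always refer to $F$ alone.

Let $Z(F,E)$ count the blocks with $\gamma\wedge E\ne\emptyset$, and let $\mu_E$ be the uniform measure on them. Put
$$\Lambda(F,E)=\ln\big(Z(F,E)+e^{bN}\big).$$
We omit $E$ when it is empty.

**Lemma 3.** *Let $n\in\{N-1,N\}$ and $|M|\le N^{1/3}$. Let $a$ be a literal of an unmarked variable, or a random clause of length $K-1$ or $K$. Then*
$$\mathbb E\big(\Lambda(F_n,E)-\Lambda(F_n,E\wedge a)\big)^2\le C_K.$$

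A joker is *entangled* if its component in the residual graph contains a cycle or a marked variable. We use two weights on sets of assignments:
$$\omega_0(A)=\mathbf 1\{A\ne\emptyset\},\qquad \omega_1(A)=\max_{\text{subcubes }B}\#\{\text{connected components of }A\cap B\}.$$
Put $Z_\omega(F,E)=\sum_\gamma\omega(\gamma\wedge E)$, the sum being over blocks.

**Lemma 4.** *For $\omega\in\{\omega_0,\omega_1\}$, $n\in\{N-1,N\}$ and $v\notin M$,*
$$\mathbb E\,\frac{\sum_\gamma\omega(\gamma\wedge E)\,\mathbf 1\{v\text{ is entangled in }\gamma\}}{Z_\omega(F_n,E)+e^{bN}}\le\frac{C_K(|M|+1)}N.$$

Lemma 3 is proved in Appendix B, and Lemmas 2 and 4 in Appendix C.

These lemmas have a consequence that we use repeatedly. Fix $M$ and a family $E$ of clauses on disjoint subsets of $M$. Let $D$ be a fixed number of further random clauses of fixed lengths. Each clause is implied by one of its literals, so Lemmas 1(a) and 3 give
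$$Z(F,E\wedge D)\ge e^{bN}\ \text{w.h.p.},\qquad Z(F)/Z(F,E\wedge D)\ \text{is bounded in probability.}\tag{1}$$

Now apply Lemma 4 to each variable of $D$, marking all the others. Outside a set of blocks of $\mu_E$-measure $o_P(1)$, the jokers occurring in $D$ lie in distinct tree components that avoid $M$. By Lemma 2 they can be set freely. Hence, outside this set,
$$\gamma\wedge E\wedge D\ne\emptyset\iff\text{no clause of }D\text{ has all its literals false in }x(\gamma).\tag{2}$$

### B. Contraction of the error

Fix $t$. Let $p(\ell)$ be the SP marginal at time $t$ for the literal $\ell$ to be false. Let $\bar r$ be the average of $P_i^t(*)$ over the variables.

**Lemma 5.** *For every $t$ and $p\sim\pi_t$,*
$$\mathbb E(1-2p)\le\delta/2,\qquad \mathbb E(p-\tfrac12)^2\le\delta/2,\qquad \mathbb E(1-p)^{-1}\le3.$$
*The fields built from $\pi_t$ satisfy $\mathbb Ee^{-4H^\pm}\le2e^{-4\lambda(1-K\delta)}$ and $\mathbb Ee^{H^\pm}\le2e^{\lambda}$.*

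The proof is in Appendix D. At the variables where $\max_\pm P_i^t(\pm1)>1-\kappa_N$, we reset the SP marginal to $P^0_i$. If $\kappa_N\to0$ slowly enough, this affects $o(N)$ variables w.h.p., and w.h.p.
$$\bar r\le\delta,\qquad \mathrm{Av}_\ell\,(p(\ell)-\tfrac12)^2\le\delta,\qquad \mathrm{Av}_\ell\,(1-p(\ell))^{-1}\le4.\tag{3}$$
The reset changes none of the limits below.

With $\mu=\mu_E$, define the overlap
$$Q(\gamma,\gamma')=\mathrm{Av}_\ell\,(X_\ell(\gamma)-p(\ell))(X_\ell(\gamma')-p(\ell))$$
and four nonnegative errors:
$$\mathsf e^2=\mathrm{Av}_\ell\,(\mu(X_\ell)-p(\ell))^2,\qquad \mathsf f=|\mu(s)-\bar r|,\qquad \mathsf g^2=\mu^{\otimes2}(Q^2),\qquad \mathsf v=\mathrm{Var}_\mu(s).$$
They are set to zero if no block survives. Note that $\mathsf e^2=\mu^{\otimes2}(Q)$.

For a clause with literals $\ell_1,\dots,\ell_j$, put
$$\eta=\mu\Big(\prod_iX_{\ell_i}\Big),\qquad \eta^*=\prod_ip(\ell_i),\qquad \zeta=\frac{\eta-\eta^*}{1-\eta^*}.$$
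Let $Y$ be $-\ln(1-\zeta)=\ln(1-\eta^*)-\ln(1-\eta)$, truncated to $[-1,1]$.

**Lemma 6.** *Assume $\mathcal G_n$, (3) and $Z(F,E)\ge e^{bN}$. Let $\mathbb E_a$ average over $j\in\{K-1,K\}$ independent uniform literals. Then*
$$\mathbb E_aY^2\le4\,\mathbb E_a\zeta^2\le4\cdot0.27^K(\mathsf e+\mathsf g)^2+o(1).$$
*For $j=K-1$ we also have*
$$|\mathbb E_aY|\le2^{1-K}\min(K\delta,\ K\mathsf f+K^2\mathsf v)+0.28^K(\mathsf e+\mathsf g)+o(1).$$

This too is proved in Appendix D. A fixed number of random clauses may be given independent literals, at a cost $o(1)$ in total variation.

A *probe* consists of:

- a fixed finite set $M$;
- a family $E$ of clauses on disjoint subsets of $M$;
- a bounded function $\varphi\ge0$ of the isomorphism type of a fixed-radius neighbourhood of the labelled set $M$ in $F_N$, with $\lim\mathbb E\varphi=1$.

Write $\|U\|_\varphi=\limsup_N(\mathbb E\,\varphi U^2)^{1/2}$, and let
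$$A_t=\sup\|\mathsf e\|_\varphi,\qquad B_t=\sup\|\mathsf f\|_\varphi,$$
where the suprema run over all probes.

By symmetry, these bounds still apply when finitely many random clauses are added to $E$ and their variables to $M$. They also apply to $F'=F_N-v$, whose law is within $o(1)$ in total variation of that of the density-$\alpha$ formula on $N-1$ variables.

**Proposition 7.** *We have $A_t\le2K^32^{-t}$, and $\|\mathsf g\|_\varphi\le2A_t$ for every probe.*

*Proof. Step 1: correlations are controlled by marginals.* We have $\mathsf g^2=\mathrm{Av}_{\ell,\ell'}\,G_{\ell\ell'}^2$, where
$$G_{\ell\ell'}=\mu\big((X_\ell-p(\ell))(X_{\ell'}-p(\ell'))\big).$$
Write $X_\ell-p(\ell)=(1-p(\ell))-(1-X_\ell)$ and apply (1) and (2) to the unit clause $\ell$. For random $\ell,\ell'$ this gives
$$G_{\ell\ell'}=(1-p(\ell))\big(\mu_E(X_{\ell'})-p(\ell')\big)-\mu_E(1-X_\ell)\big(\mu_{E\wedge\ell}(X_{\ell'})-p(\ell')\big)+o_P(1).$$
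Hence $\|\mathsf g\|_\varphi\le2A_t$.

Next let $D$ consist of $2^K$ random $K$-clauses. A core falsifies none of them with probability
$$\psi(s)=\big(1-2^{-K}(1-s)^K\big)^{2^K},$$
and $\psi'\ge K/4$ on $[0,\delta]$. By (1) and (2),
$$\tfrac K4\,\mathsf v\le\mathrm{Cov}_\mu(s,\psi(s))\le\mathbb E_D\,|\mu_{E\wedge D}(s)-\mu_E(s)|+o_P(1).$$
Therefore $\|\mathsf v\|_\varphi\le8B_t/K$.

*Step 2: the SP formula holds for the true counts.* Fix a probe and a variable $v\notin M$. W.h.p., removing $v$ does not change $\varphi$. Condition on $L^\pm=|C^\pm|$, and put $L=L^++L^-$ and
$$Z^\pm=Z(F',E\wedge C^\pm),\qquad Z^0=Z(F',E\wedge C^+\wedge C^-).$$

Call a clause of $C^\pm$ a *warning* for a cell $\gamma$ of $F'$ if all its literals are false in $x(\gamma)$. Consider cells that survive $E$ and lie outside the exceptional set of (2).

- If both families contain a warning, $\hat\gamma$ is empty.
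- If only $C^\pm$ contains one, $\hat\gamma$ survives $E$, and $v$ has the value $\pm1$ in its core.
- If neither does, $\hat\gamma$ survives $E$. The variable $v$ takes both values on $\hat\gamma$, so it is a joker.

By Lemma 1(b) and (1), it follows that
$$Z(F_N,E)=(1+o_P(1))(Z^++Z^--Z^0).\tag{4}$$
Put $\hat H^\pm=\ln(Z^\mp/Z^0)$. Up to $o_P(1)$, the true probability that $v$ is false is $\Phi(\hat H^+,\hat H^-)$. The true probability that it is a joker is $\Psi(\hat H^+,\hat H^-)$.

W.h.p. the neighbourhood of $v$ is a tree. The SP marginals of $v$ at time $t+1$ are then the same functions of
$$H^\pm=-\sum_{a\in C^\pm}\ln(1-\eta_a^*),$$
where $\eta^*_a$ is computed in $F'$ at time $t$.

*Step 3: telescoping.* Add the clauses $a_1,a_2,\dots$ of $C^-$ one at a time to $E\wedge C^+$. Define $\eta_i$ and $Y_i$ for $a_i$ using the measure reached just before $a_i$ is added. This measure is independent of $a_i$. By (1) and (2),
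$$\hat H^-=-\sum_i\ln(1-\eta_i)+o_P(1).$$
So $\hat H^--H^-=\sum_iY_i+o_P(1)$, unless some term was truncated. Treat $\hat H^+$ in the same way, with the two families exchanged.

Let $\bar Y_i$ be the conditional mean of $Y_i$, given $F'$ and the clauses added before it. Lemma 6 and Step 1 give
$$\|Y_i\|_\varphi\le6\cdot0.27^{K/2}A_t,\qquad \|\bar Y_i\|_\varphi\le\beta:=18K2^{-K}B_t+3\cdot0.28^KA_t.\tag{5}$$
They also give $|\bar Y_i|\le\theta:=2^{2-K}K\delta$ w.h.p.

The bound on $\bar Y_i$ remains valid for every normalized local weight on $M$ and the variables of $C^\pm$, since such a weight defines a probe. Take the weight proportional to $\varphi\,\Psi(H^+,H^-)^2$. Distinct neighbourhoods are asymptotically independent, so
$$\|\Psi(H^+,H^-)\,\bar Y_i\|_\varphi\le\beta\;\mathbb E\big[\Psi(H^+,H^-)^2\mid L^\pm\big]^{1/2}.\tag{6}$$
On the right, the fields are those built from $\pi_t$.

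Let $R$ be the sum of three terms: $|\sum_i(Y_i-\bar Y_i)|$ for each of the two families, and the indicator that some term was truncated. The first two are absolute values of martingales. The third is at most $(\sum_iY_i^2)^{1/2}$. Hence
$$\|R\|_\varphi\le C\sqrt L\;0.27^{K/2}A_t.$$

The functions $\Phi$, $\Psi$ and $\ln\Psi$ are 1-Lipschitz in each argument. They remain so when extended to $\mathbb R^2$ by taking positive parts of the arguments. Summing over both families, we obtain
$$|\Phi(\hat H)-\Phi(H)|\le R+\sum_i|\bar Y_i|+o_P(1),$$
$$|\Psi(\hat H)-\Psi(H)|\le R+\Psi(H)\,e^{\theta L}\sum_i|\bar Y_i|+o_P(1).$$

*Step 4: closing the recursion.* By symmetry of the unmarked variables and Jensen's inequality, the norms of the two left sides bound $\|\mathsf e\|_\varphi$ and $\|\mathsf f\|_\varphi$ at time $t+1$. The literal $-v$ is treated like $v$.

The left sides are at most one, so we may average the upper limits over $L^\pm$. For $L\sim\mathrm{Pois}(2d)$, the ordinary $L^p$ norms satisfy
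$$\|L\|_8\le3d,\qquad \|e^{\theta L}\|_8\le e^{6\lambda K\delta},\qquad \|\Psi(H)\|_4\le2e^{-\lambda(1-K\delta)}.$$
The last bound follows from $\Psi\le e^{-H^+}$ and Lemma 5. Then (5), (6) and Hölder's inequality give
$$A_{t+1}\le C\lambda K\,B_t+0.8^KA_t,\qquad B_{t+1}\le C\lambda K\,e^{-\lambda(1-7K\delta)}B_t+0.8^KA_t.$$
Since $\lambda\ge(1+\varepsilon)\ln K$, the coefficient of $B_t$ in the second inequality is at most $1/4$. Since $\lambda\le K$, the quantity $B_t+K^{-3}A_t$ is at least halved at each step. Its initial value is at most 2. ∎

### C. From blocks to clusters

*Proof of (III).* Take $M=E=\emptyset$, and let $T(\gamma)$ be the number of entangled variables. Fixing their values leaves a forest, so $\omega_1(\gamma)\le2^{T(\gamma)}$ by Lemma 2.

Let $m$ be the mean of $T$ when blocks are weighted by $\omega_1$. Lemmas 1(a) and 4 show that $m$ is bounded in probability. Jensen's inequality, applied to the weighted mean of $1/\omega_1$, gives $Z/Z_{\omega_1}\ge2^{-m}$.

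The whitening of a solution in a block extends the core of the block. Thus solutions in distinct blocks have distinct whitenings. By Lemma 1(b), w.h.p.
$$Z\le\min(\mathcal N_w,\mathcal N_\delta)\le\mathcal N\le Z_{\omega_1}+e^{(b-\delta)N}\le(2^m+1)Z.\tag{7}$$

The fraction of clusters lying in no block is $o_P(1)$. The fraction lying in blocks with $T>j$ is at most $2^mm/j$. So $T$ is bounded in probability for the block of a uniformly random cluster. By Lemma 2, the core of the block, the whitening of the cluster and the frozen values of the cluster all agree outside the $T$ entangled variables. ∎

*Proof of (I).* Let $\nu$ be the law of the block containing a uniformly random cluster, given that there is one. The density of $\nu$ with respect to $\mu$ is at most $2^T$.

Let $\rho$ be this density multiplied by $\mathbf 1\{T\le j\}$. Then
$$\mathrm{Av}_\ell\,\mu\big(\rho\,(X_\ell-p(\ell))\big)^2=\mu^{\otimes2}\big(\rho(\gamma)\rho(\gamma')Q\big)\le4^j\mathsf g.$$
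Hence
$$\mathrm{Av}_\ell\,|\nu(X_\ell)-p(\ell)|\le\nu(T>j)+2^j\sqrt{\mathsf g}.$$
By Proposition 7, the expectation tends to zero when $N$, then $t$, then $j$ tend to infinity.

The SP marginals at times $t$ and $t'$ are at $L^2$ distance at most $A_t+A_{t'}+o(1)$, because both approximate $\mu$. Letting $t'\to\infty$ gives
$$\limsup_N\,\mathbb E\,\mathrm{Av}_\ell\,|\nu(X_\ell)-p(\ell)|\le A_t.$$
Whitenings and cores differ on a fraction $o_P(1)$ of the variables. Summing over the three values therefore gives the bound $4A_t\le8K^32^{-t}$. ∎

## IV. Entropy and complexity

The bound $A_t+A_{t'}$ just used shows that the SP marginals at the root of the Poisson tree form a Cauchy sequence in $L^2$. Thus $\pi_t$ converges to a law $\pi$, and $\mathbb E_\pi(1-p)^{-1}\le3$ by Lemma 5. We have
$$0\le-\ln W\le H^+,\qquad 0\le-\ln(1-p_1\cdots p_K)\le-\ln(1-p_1).$$
Lemma 5 makes these terms uniformly integrable, so $\Sigma(\pi_t)\to\Sigma$.

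Each term of $S_t$ is a local function. Since $1-\Phi(H,H')\ge e^{-H'}$, induction bounds it by a constant times the number of non-backtracking walks of bounded length from its vertex. These numbers have bounded second moments. Local convergence therefore gives $S_t/N\to\Sigma(\pi_t)$ in probability.

It remains to count blocks. Let $F'=F_N-v$, and add to it a family $D$ of $\mathrm{Pois}(\alpha(K-1))$ random $K$-clauses. The resulting formula $F''$ has density exactly $\alpha$ on $N-1$ variables.

By Lemma 1(b), on the good event for $F'$,
$$\Lambda(F',C^+)-o(1)\le\Lambda(F_N)\le\Lambda(F')+o(1),\qquad \Lambda(F'')=\Lambda(F',D)+o(1).$$
Any two values of $\Lambda$ differ by at most $N$, and the families have more than $\ln^2N$ clauses with superpolynomially small probability. Lemma 3 thus shows that $\Lambda(F_N)-\Lambda(F')$ and $\Lambda(F'')-\Lambda(F')$ are bounded in $L^2$.

Take $E=\emptyset$ in (4). By (2), each of $Z^+$, $Z^-$, $Z^0$ and $Z(F',D)$, divided by $Z(F')$, is a product of factors $1-\eta_i$, up to $o_P(1)$. By Lemma 6 and Proposition 7, the $L^2$ distance from $\eta_i$ to $\eta_i^*$ is at most $CA_t+o(1)$. The $\eta_i^*$ converge jointly in law to products of independent samples from $\pi_t$.

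Letting $N\to\infty$ and then $t\to\infty$, we obtain, in law,
$$\frac{Z(F_N)}{Z(F')}\to W(H^+,H^-),\qquad \frac{Z(F'')}{Z(F')}\to\prod_{a\le\mathrm{Pois}(\alpha(K-1))}(1-p_{a,1}\cdots p_{a,K}),$$
where all samples have law $\pi$. Both limits are positive. The $L^2$ bounds let us take expectations of the logarithms, which yields
$$\mathbb E\Lambda(F_N)-\mathbb E\Lambda(F'')\to\Sigma.$$

By Lemma 1(a), replacing $e^{bN}$ by $e^{b(N-1)}$ in $\Lambda(F'')$ changes its expectation by $o(1)$. Summing over $N$ gives $\mathbb E\Lambda(F_N)/N\to\Sigma$. In particular $\Sigma\ge b>0$.

Finally, let $a$ be a random $K$-clause. The Poincaré inequality for Poisson processes [20], with Lemmas 1(b) and 3, gives
$$\mathrm{Var}\,\Lambda(F_N)\le\alpha N\;\mathbb E\big(\Lambda(F_N\wedge a)-\Lambda(F_N)\big)^2\le C_KN.$$
So $N^{-1}\ln Z\to\Sigma$ in probability, and (7) completes the proof of (II). ∎

## V. Discussion and conclusions

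The theorem verifies the hypothesis behind the construction of [2]: the frozen values of distant variables decorrelate when a cluster is chosen uniformly. It also bounds the effect of whitening, which can merge clusters and lose frozen variables. By (III), the exponent $\Sigma$ is the same whether one counts true covers, single-flip components or components under steps of any size up to $\delta N$.

The lower end of the density range is asymptotically the point where SP becomes nontrivial. Suppose that $\lambda\le(1-\varepsilon)\ln K$, and let $m_t$ be the mean of $\pi_t$.

For the fields built from $\pi_0$ we have $\mathbb Ee^{H^\pm}\le2K^{1-\varepsilon}$. Jensen's inequality gives $1-2m_1=\mathbb E\Psi\ge K^{\varepsilon-1}/4$. Since $\Phi(H,H')\le1-e^{-H'}$, we also have
$$m_{t+1}\le d\,m_t^{K-1}=\lambda(2m_t)^{K-1}.$$
For large $K$ it follows that $m_2\le1/8$, and then that $m_t\to0$.

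The result has two limitations. It requires large $K$, and so says nothing about $K=3$. It also concerns true covers only: we make no claim about solutions of the local equilibrium problem that contain no satisfying assignment.

## Appendix A: First moment estimates

We prove Lemma 1. Put $h=\ln2-\alpha2^{-K}$. The expected number of solutions of $F_n$ is $e^{hN+o(N)}$.

*Rigid solutions.* Call a set $U$ of variables *loose* for a solution $\sigma$ if there is no clause that has exactly one variable in $U$ and has the literal of this variable as its only true literal. Unions of loose sets are loose. The set on which $\sigma$ differs from another solution is loose. Call $\sigma$ *rigid* if no loose set has size in $[\delta n/2,\,3\delta n]$.

Given that $\sigma$ is a solution, the clauses that it satisfies still form a Poisson process. A set of size $yn$ in the stated range is therefore loose with probability
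$$\exp\big(-(1+o(1))\,\lambda yn(1-y)^{K-1}\big).$$
There are at most $(e/y)^{yn}$ such sets, and
$$1+\ln(2/\delta)-\lambda(1-4K\delta)\le-(\varepsilon/3)\ln K\le-22.$$
Hence the expected number of non-rigid solutions is at most $e^{(h-10\delta)N}$.

Let $\sigma$ be rigid, and let $U$ be the union of its loose sets of size below $\delta n/2$. Taking the union one set at a time shows that $|U|<\delta n/2$.

For $u\notin U$, the set $U\cup\{u\}$ is not loose. So $u$ is the only true literal of a clause that avoids $U$. Thus $\sigma$, with jokers placed on $U$, is self-supported.

Every solution within distance $3\delta n$ of $\sigma$ agrees with $\sigma$ outside $U$. The solutions agreeing with $\sigma$ outside $U$ therefore form a set of diameter below $\delta n/2$, at distance more than $2\delta n$ from all other solutions. This set is a block, and these blocks are the cells.

Adding clauses and one variable preserves the separation. It increases the diameter and the number of jokers by at most one. This proves the stability asserted in (b).

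*Pairs.* Let $\mathcal H$ be the binary entropy. The expected number of ordered pairs of solutions at distance $yn$ is at most $\exp\big(N(2h-\xi(y))+o(N)\big)$, where
$$\xi(y)=\big(1-(1-y)^K\big)\ln2-\mathcal H(y).$$
Here we used $\alpha2^{-K}\le\ln2$. There are three ranges.

- If $\delta\le y\le1/K$, then $\xi(y)\ge Ky/4$.
- If $1/K\le y\le K^{-1/2}$, then $\xi(y)\ge1/4$.
- If $y\ge K^{-1/2}$ and $|y-\frac12|>10^{-4}$, then $\xi(y)\ge2\cdot10^{-8}-e^{-\sqrt K}$.

In each range $\xi(y)\ge11\delta$. Call pairs at these distances *atypical*. Their expected number is at most $e^{(2h-10\delta)N}$.

*The number of blocks.* Choose $\alpha'\in(\alpha,\alpha_s)$ with $\alpha'\ge2^K\ln2-2K$, and put $h'=(\alpha'-\alpha)2^{-K}$. Then $h'>\max(0,h-\delta)$.

Add $\mathrm{Pois}((\alpha'-\alpha)N)$ clauses to $F_N$. The result is satisfiable w.h.p. A given solution survives with probability $e^{-h'N}$, so w.h.p. no non-rigid solution survives.

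A block has at most $2^{\delta N}$ members, and it dies if its core falsifies a new clause. It therefore survives with probability at most $e^{-b'N}$, where $b'=\max(h'-\delta,\,h'/2)$. Consequently $Z(F_N)\ge e^{b'N}/N$ w.h.p. Any $b$ with $\max(0,h-2\delta)<b<b'$ gives (a), for $c$ small enough.

Let $\mathcal G_n$ be the event that there are at most $e^{(b-\delta)N}$ non-rigid solutions and at most $e^{(2b-\delta)N}$ atypical pairs. Markov's inequality gives the stated probability, and (b) follows.

For (c), choose one solution in each block. Except with probability $e^{-bN}+e^{-\delta N}$, the two sampled blocks are distinct and their representatives are not an atypical pair. The representatives are then at distance $yn$ with $|y-\frac12|\le10^{-4}$. The average in (c) equals $(1-2y)/4+O(\delta)$. ∎

## Appendix B: The cost of a clause

We prove Lemma 3. Put $\Delta_a=\Lambda(F_n,E)-\Lambda(F_n,E\wedge a)$. Then
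$$0\le\Delta_a\le\min_{\ell\in a}\Delta_\ell\le N.$$
For $m\le2N^{1/3}$, let $\tau(n,m)$ be the supremum of $\mathbb E\Delta_\ell^2$ over all $M$ with $|M|\le m$, all $E$ on $M$, and all unmarked literals $\ell$.

On $\mathcal G_n$, at most $1/100$ of the literals have $\Delta_\ell>2$. Indeed, if $Z(F_n,E)<e^{bN}$, then $\Delta_\ell\le\ln2$ for all $\ell$. Otherwise $\Delta_\ell\le-\ln\mu_E(X_{-\ell})$, and averaging Lemma 1(c) gives
$$\mathrm{Av}_\ell\,(\mu_E(X_\ell)-\tfrac12)^2\le10^{-4}.$$
The claim follows from Chebyshev's inequality.

For $z\ge2$, let $y(z)\le1/100$ be the fraction of literals that are unmarked and have $\Delta_\ell>z$. On $\mathcal G_n$, a random clause of length $j\in\{K-1,K\}$ satisfies
$$\mathbb P(\Delta_a>z\mid F_n)\le2\big(y(z)+m/n\big)^j\le10^{-K}y(z)+2(2m/n)^j.$$
Integrating against $2z\,dz$ up to $N$ gives
$$\mathbb E\Delta_a^2\le5+10^{-K}\tau(n,m).\tag{8}$$

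Now remove an unmarked variable $v$. By Lemma 1(b), on the good event for $F'$,
$$\Delta_v\le1+\Lambda(F',E)-\Lambda(F',E\wedge C^-).$$
The difference on the right is a sum of $L^-$ successive costs of random $(K-1)$-clauses. The event $L^->\ln^2N$ contributes $o(1)$ to the second moment. Apply Minkowski's inequality and (8), and note that $\mathbb E(L^-)^2\le2K^24^K$. We obtain
$$\tau(n,m)\le C_K+\tfrac12\,\tau(n-1,\,m+K\ln^2N).$$
The literal $-v$ is treated in the same way.

Iterating $\lceil3\ln N\rceil$ times and using $\tau\le N^2$ gives $\tau\le C_K$ in the range of the lemma. The bound for random clauses then follows from (8). ∎

## Appendix C: Tree factor graphs

*Proof of Lemma 2.* The first assertion is essentially the one in [2, Appendix C]. Let $\sigma\ne\sigma'$ be solutions of a forest formula. We claim that some variable on which they differ can be flipped in $\sigma$.

If not, each such variable is the only true literal under $\sigma$ of some clause. Since $\sigma'$ satisfies this clause, it contains a second such variable, whose literal is false under $\sigma$. Continuing from that variable produces an infinite non-backtracking walk, which is impossible. Induction on the distance proves connectivity.

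In a tree component of the residual graph, every clause has at least two variables. Root the tree at a given variable, set that variable arbitrarily, and satisfy each clause through one of its children. So the variable takes both values. The solution set of the tree is a connected factor of the block, so the variable takes both values in every cluster.

Finally, suppose that a variable of the tree is not a joker in $w(\sigma)$. Its supporting clause belongs to the tree and contains a second variable of the tree. That variable is not a joker either, and its literal is false. This again produces an infinite non-backtracking walk. ∎

*Proof of Lemma 4.* Both weights satisfy
$$\omega(A)\le|A|,\qquad \omega(A\cup A')\le\omega(A)+\omega(A'),\qquad \omega(A\cap B)\le\omega(A)\ \text{ for subcubes }B.$$
By Lemma 2, they also satisfy $\omega(A\times A')=\omega(A)$ when $A'$ is the nonempty solution set of a forest formula.

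Let $q(n,m)\le1$ be the supremum of the expectation in the lemma over all $M$ with $|M|\le m$, all $E$, and all $v\notin M$. Remove $v$ and work on the good event for $F'$. Blocks that are neither cells nor extensions of cells have total weight at most $2e^{(b-\delta)N}$, in either formula.

Fix a cell $\gamma$ of $F'$. We use the following terms.

- A clause $a\in C^\pm$ is *open* if it has no true literal in $x(\gamma)$. Its number of jokers is denoted by $J(a)$.
- A *slot* is an occurrence of a joker in an open clause.
- A slot is *critical* if its component in the residual graph of $\gamma$ contains a cycle, a marked variable, or the variable of another slot.

Let $I^\pm$ indicate that $C^\pm$ has a critical slot, and put
$$\Pi^\pm=\prod_{a\in C^\pm\text{ open}}J(a),\qquad \omega^0=\omega(\gamma\wedge E),\qquad \omega^\pm=\omega(\gamma\wedge E\wedge C^\pm).$$
The properties of $\omega$ give
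$$\max(\omega^+,\omega^-)\le\omega(\hat\gamma\wedge E)\le\omega^++\omega^-,\qquad \omega^\pm\le\Pi^\pm\omega^0.\tag{9}$$
For the last inequality, write each open clause as the union of the subcubes in which one of its slots is true.

Suppose that $v$ is entangled in $\hat\gamma$. Then there is no warning, since a warning would put $v$ in the core. So $\Pi^+,\Pi^-\ge1$.

The residual graph of $\hat\gamma$ is contained in that of $\gamma$, enlarged by $v$ and the open clauses. So some slot is critical.

If $I^-=0$, the slots of $C^-$ lie in distinct unmarked trees. Fixing solutions of these trees that satisfy $C^-$ shows that $\omega^-\ge\omega^0$. By (9), it follows that $\omega(\hat\gamma\wedge E)\le2\Pi^+\omega^-$. The case $I^+=0$ is symmetric. If $I^+=I^-=1$, we use (9) directly. In all cases
$$\omega(\hat\gamma\wedge E)\,\mathbf 1\{v\text{ entangled}\}\le2\,\omega^-\Pi^+I^++2\,\omega^+\Pi^-I^-.\tag{10}$$

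Consider the first term on the right. By (9), the denominator in the lemma is at least
$$\tfrac12\big(Z_\omega(F',E\wedge C^-)+e^{bN}\big),$$
which does not depend on $C^+$. We may therefore average $\Pi^+I^+$ over $C^+$ with $F'$, $C^-$ and $\gamma$ fixed.

Given its variables, a random clause is open with probability $2^{1-K+J}$. Also $\mathbb E[J2^J]\le3K\delta$. Hence
$$\mathbb E\,\Pi^+=\exp\big(d_n2^{1-K}\,\mathbb E[2^J(J-1)]\big)\le e^{-\lambda(1-4K\delta)}.$$

Weighting by $\Pi^+$ gives a new Poisson process, in which the intensity of each open clause is multiplied by $J$. In this process the expected number of slots at a given joker is at most $3\lambda K/n$.

The expected number of ordered pairs of distinct slots at two given jokers, possibly equal, is at most $10\lambda^2K^2/n^2$. Indeed, pairs in different clauses contribute at most $(3\lambda K/n)^2$. Pairs in the same clause contribute at most $9\lambda K^2/n^2$.

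Let $M'$ consist of $M$, the variables of $C^-$, and $K$ further independent uniform variables. Let $y(\gamma)$ be the fraction of variables that are entangled when $M'$ is marked, averaged over these last $K$ variables.

Let $f_1,f_2,\dots\le\delta$ be the fractions of the variables lying in the components of the residual graph. Then
$$y(\gamma)\ge\sum_if_i\big(1-(1-f_i)^K\big)\ge\frac K2\sum_if_i^2.$$
A union bound over critical slots now gives
$$\mathbb E[\Pi^+I^+\mid F',C^-]\le e^{-\lambda(1-4K\delta)}\Big(3\lambda K\,y(\gamma)+10\lambda^2K^2\sum_if_i^2\Big)\le K^{-\varepsilon/2}\,y(\gamma).$$

The second term of (10) is treated in the same way. The family $E\wedge C^-$ and the set $M'$ are independent of $F'$, so the definition of $q(n-1,\cdot)$ applies to them. Since $8K^{-\varepsilon/2}\le1/2$, we obtain
$$q(n,m)\le\frac12\,\mathbb E\Big[q(n-1,m')+\frac{m'}{n-1}\Big]+3e^{-\delta N},\qquad m'=m+K+K\,\mathrm{Pois}(d).$$
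Iterating $\lceil2\ln N\rceil$ times gives
$$q(n,m)\le\sum_{j\ge1}2^{-j}\,\frac{2\,(m+jK(d+1))}N+o(1/N).$$
This proves the lemma. ∎

## Appendix D: Computation of the SP estimates

*Proof of Lemma 5.* The three bounds on $p$ hold for $t=0$. Assume them at time $t$, and put $\eta=p_1\cdots p_{K-1}$.

We have $1-\eta\ge\prod_j(1-p_j)^{1/(K-1)}$ and $\mathbb Ep^2\le\frac14+\delta$. Hölder's inequality gives
$$\mathbb E\big[\eta^2(1-\eta)^{-10}\big]\le0.26^{K-1}.$$
By Taylor's formula, for $|z|\le8$,
$$\ln\mathbb Ee^{zH^\pm}=d\,\mathbb E\big[(1-\eta)^{-z}-1\big]=z\lambda_t+O(0.6^K),$$
where $\lambda_t=\lambda(2\,\mathbb Ep)^{K-1}\in[\lambda(1-K\delta),\lambda]$. This proves the bounds on the fields.

Let $p'=\Phi(H^+,H^-)$. By symmetry,
$$\mathbb E(1-2p')=\mathbb E\Psi\le\mathbb Ee^{-H^+}\le2e^{-\lambda(1-K\delta)}\le\delta/2.$$
We also have
$$(1-p')^{-1}\le1+e^{H^--H^+},\qquad |2p'-1|\le|e^{H^--H^+}-1|+\Psi.$$
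The fields are independent, so $\mathbb E(e^{H^--H^+}-1)^2=O(0.6^K)$. The other two bounds at time $t+1$ follow. ∎

*Proof of Lemma 6.* Expand
$$\eta-\eta^*=\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}T_I,\qquad T_I=\prod_{i\notin I}p(\ell_i)\cdot\mu\Big(\prod_{i\in I}\big(X_{\ell_i}-p(\ell_i)\big)\Big).$$
For each $I$, single out two indices, as many of them as possible in $I$. Then $(1-\eta^*)^{-2}$ is at most the product, over the other $j-2$ indices, of
$$\rho(\ell_i)=(1-p(\ell_i))^{-2/(j-2)}\ge1.$$
By (3) and Jensen's inequality, $\mathrm{Av}_\ell\,(\rho-1)=O(1/K)$. In particular $\mathrm{Av}_\ell\,\rho p^2\le0.501^2$.

Let $Q_\rho$ be defined like $Q$, with the weight $\rho(\ell)$ inside the average. It is bounded by 2. By Lemma 1(c) and (3), $|Q_\rho|\le10^{-4}$ outside a set of pairs of $\mu^{\otimes2}$-measure $o(1)$.

The literals are independent. For $|I|\ge2$ we therefore have
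$$\mathbb E_a\frac{T_I^2}{(1-\eta^*)^2}\le0.501^{2(j-|I|)}\,\mu^{\otimes2}\big(Q^2Q_\rho^{|I|-2}\big)\le0.501^{2(j-|I|)}\,10^{-4(|I|-2)}\,\mathsf g^2+o(1).$$
For $|I|=1$ the corresponding bound is $0.501^{2(j-1)}\mathsf e^2$. Summing the square roots gives
$$(\mathbb E_a\zeta^2)^{1/2}\le10^4\cdot0.511^j(\mathsf e+\mathsf g)+o(1).$$
Since $0.511^2<0.27$ and $|Y|\le2|\zeta|$, the first assertion follows.

Now let $j=K-1$. We have $|Y-\zeta|\le6\zeta^2$ and $\zeta-(\eta-\eta^*)=\eta^*\zeta$. By the Cauchy–Schwarz inequality and $\mathsf e+\mathsf g\le2$,
$$|\mathbb E_aY-\mathbb E_a(\eta-\eta^*)|\le6\,\mathbb E_a\zeta^2+\big(\mathbb E_a(\eta^*)^2\;\mathbb E_a\zeta^2\big)^{1/2}\le0.28^K(\mathsf e+\mathsf g)+o(1).$$
Finally,
$$\mathbb E_a(\eta-\eta^*)=2^{1-K}\Big(\mu\big((1-s)^{K-1}\big)-(1-\bar r)^{K-1}\Big).$$
The bracket is at most $K\delta$ in absolute value, because $s,\bar r\le\delta$. Taylor's formula at $\mu(s)$ also bounds it by $K\mathsf f+K^2\mathsf v$. ∎

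## References

1. M. Mézard, G. Parisi, R. Zecchina, Science **297**, 812 (2002); A. Braunstein, M. Mézard, R. Zecchina, *Survey propagation: an algorithm for satisfiability*, arXiv:cs/0212002.
2. A. Braunstein, R. Zecchina, *Survey Propagation as local equilibrium equations*, J. Stat. Mech. P06007 (2004).
3. E. Maneva, E. Mossel, M. J. Wainwright, *A new look at survey propagation and its generalizations*, arXiv:cs/0409012.
4. L. Kroc, A. Sabharwal, B. Selman, *Survey propagation revisited*, UAI 2007, arXiv:1206.5273.
5. M. Mézard, T. Mora, R. Zecchina, arXiv:cond-mat/0504070; D. Achlioptas, F. Ricci-Tersenghi, arXiv:cs/0611052.
6. D. Achlioptas, A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS 2008.
7. C. Wang, Y. Yin, Y. Yu, Y. Zhang, *Single-variable connectivity in random k-SAT*, arXiv:2611.05981.
8. J. Ding, A. Sly, N. Sun, *Proof of the satisfiability conjecture for large k*, Ann. of Math. **196**, 1 (2022), arXiv:1411.0650.
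9. A. Coja-Oghlan, K. Panagiotou, *The asymptotic k-SAT threshold*, Adv. Math. **288**, 985 (2016).
10. D. Achlioptas, F. Vorobyev, *The random k-SAT threshold*, arXiv:2612.21251.
11. K. He, Z. Li, K. Yang, *Condensation and counting in random k-SAT*, arXiv:2612.43793.
12. A. Sly, N. Sun, Y. Zhang, *The number of solutions for random regular NAE-SAT*, arXiv:1604.08546.
13. D. Weitz, STOC 2006; D. Gamarnik, D. Katz, J. Discrete Algorithms **12**, 29 (2012).
14. M. Talagrand, *The high temperature case for the random K-sat problem*, Probab. Theory Relat. Fields **119**, 187 (2001).
15. M. Molloy, R. Restrepo, *Frozen variables in random Boolean constraint satisfaction problems*, SODA 2013.
16. G. Carenini, ECCC Report TR26-229 (2026); OpenAI, *Computing the random 3-SAT threshold*, preprint (2026); D. Panchenko, arXiv:2611.35973.
17. M. Aizenman, R. Sims, S. L. Starr, Phys. Rev. B **68**, 214403 (2003).
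18. D. Achlioptas, Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).
19. G. Parisi, *On local equilibrium equations for clustering states*, arXiv:cs/0212047.
20. G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017), Chapter 18.
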